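\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\{\pm1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lock}{Lock}
\DeclareMathOperator{\Maj}{Maj}

\title{Learning from Refutation in Local Differential Privacy:\\
Constantly Many Rounds Suffice, but No Fixed Number Does}
\author{Claude}
\date{Autonomous unpublished manuscript}

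\begin{document}
\maketitle

\begin{abstract}
Edmonds, Nikolov and Pitassi proved that, under non-interactive local
differential privacy (LDP), a concept class that can be refuted realizably from
few samples can also be learned from few samples. Their argument passes through
a matrix norm of the whole class, and they asked how to build a learner directly
from a refuter. We show that this is possible with a little interaction, and
impossible in general without it. We give an efficient reduction that uses only
the refuter's local randomizers and their output probabilities. If the sample
complexity of the refuter grows as $\alpha^{-K}$ with the accuracy $\alpha$, then
the learner takes $\lfloor K/2\rfloor$ rounds. In particular, it is
non-interactive when $K<4$. Conversely, for every constant $r$ we construct a
class that has a polynomial-time non-interactive refuter and no $r$-round learner
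of polynomial size. This separation is unconditional. If factoring is hard, a
version of it holds over the entire Boolean cube.
\end{abstract}

\section{Introduction}

Let $\C\subseteq\oo^{\U}$ be a concept class, and suppose that samples arrive
from an unknown distribution $\lambda$ on $\U\times\oo$. Write $L_\lambda(h)$ for
the probability that $h$ mislabels a sample, and call $\lambda$ \emph{realizable}
if $L_\lambda(c)=0$ for some $c\in\C$. This paper is about the relation between
two tasks.
\begin{itemize}
\item In \emph{learning}, $\lambda$ is promised to be realizable, and we must
produce a function $h$ with $L_\lambda(h)\le\alpha$.
\item In \emph{refutation}, we must accept if $\lambda$ is realizable, and reject
if every function $h\colon\U\to\oo$ has $L_\lambda(h)\ge\alpha$.
\end{itemize}
A refuter certifies that the labels can be predicted, while a learner has to
predict them. Vadhan~\cite{Vad17} showed that efficient algorithms for the first
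task can be turned into efficient algorithms for the second, and Kothari and
Livni~\cite{KL18} did the same in the agnostic setting. Both reductions extract a
weak learner from the refuter and then boost it.

Boosting is expensive under \emph{local differential privacy}
(LDP)~\cite{KLNRS11}. There each sample stays with a user, who releases only a
randomized message, and each adaptive step costs a round of communication with
the users. The weak learner obtained from an $n$-sample refuter is only
guaranteed an advantage of $1/\poly(n)$, so boosting takes $\poly(n)$ rounds.
Generic boosting cannot be parallelized without exponential
cost~\cite{KL24,LWY24}. The protocols used in practice, on the other hand, are
\emph{non-interactive}: they have a single round. The loss can be real. At
accuracy $\alpha=1/2$, large-margin halfspaces are refuted in one round by
estimating a mean, yet Dagan and Feldman~\cite{DF20}, following Daniely and
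Feldman~\cite{DF19}, proved that learning them in one round takes exponentially
many users.

Edmonds, Nikolov and Pitassi~\cite{ENP22} discovered that the picture changes at
small $\alpha$. Building on~\cite{ENU20}, they characterized non-interactive
refutation by a factorization norm $\eta(\C,\alpha)$. As a consequence, if $\C$
has a non-interactive refuter with $n$ users and accuracy $\alpha$, then it has a
non-interactive learner with $O(n\log|\C|)$ users and loss
$O(\alpha\log(1/\alpha))$. The refuter plays no part in this learner, which
factors a matrix with $|\C|$ rows and $2|\U|$ columns and then searches through
the class. They left open how a non-interactive learner might be obtained
directly from a non-interactive refuter. An efficient construction of this kind
would be a one-round analog of Vadhan's theorem.

We show that no such construction exists in general, that a constant number of
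rounds is enough to obtain one, and that one round is enough when the refuter
converges quickly. The reduction is developed in Section~\ref{sec:upper} and the
separations in Section~\ref{sec:lower}. Definitions are in
Section~\ref{sec:prelims}. Throughout, the privacy parameter satisfies
$0<\eps\le1$.

\subsection{A direct reduction}

Following~\cite{KLNRS11}, we call a protocol \emph{transparent} if the output
probabilities of its local randomizers can be computed efficiently. Every
efficient statistical query algorithm gives a transparent protocol.

\begin{theorem}\label{thm:upper}
Let $0<\alpha\le1/4$, and suppose that a non-interactive $\eps$-LDP protocol with
$n$ users $\alpha$-refutes $\C$. For every $r\ge1$ there is an $r$-round
$\eps$-LDP protocol with $\poly(n,r)$ users that learns $\C$ with loss
\[
  O\Bigl(r\alpha\,(\alpha\eps^2n)^{1/(2r+1)}\Bigr).
\]
The learner depends only on $\alpha,\eps,r$ and the local randomizers of the
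refuter. If the refuter is transparent and runs in time $T$, then the learner and
its hypothesis run in time $\poly(n,r,T)$.
\end{theorem}

Neither $|\C|$ nor $|\U|$ appears in these bounds. With $\log n$ rounds the loss
is $O(\alpha\log n)$, and with one round it is $O((\alpha^4\eps^2n)^{1/3})$. The
number of rounds needed is therefore governed by the rate of the refuter.

\begin{corollary}\label{cor:rate}
Fix $\eps$ and $K\ge2$. Suppose that the classes $\C_d$ are $\alpha$-refuted, for
every $\alpha$, by a transparent non-interactive $\eps$-LDP protocol with running
time $\poly(d,1/\alpha)$ and at most $\poly(d)\cdot\alpha^{-K}$ users. Then $\C_d$
can be learned with any loss $\alpha'$, in time $\poly(d,1/\alpha')$, by an
$\eps$-LDP protocol with $\lfloor K/2\rfloor$ rounds. If $K<4$, the learner is
non-interactive.
\end{corollary}

Indeed, $r=\lfloor K/2\rfloor$ satisfies $2r+2>K$. The loss in
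Theorem~\ref{thm:upper} is then
$(\poly(d)\,\alpha^{2r+2-K})^{1/(2r+1)}$, which is below $\alpha'$ for an inverse
polynomial choice of $\alpha$.

The learner uses the likelihood ratios of the randomizers as random features, in
the sense of Rahimi and Recht~\cite{RR07}. It finds the directions in which
mislabeled examples vary much more than correctly labeled ones, and rules out a
label when the example is unusually long in these directions. This step is
related to outlier removal~\cite{BFKV98,DV04} and to spectral filters that treat
many directions at once~\cite{DHL19}. The point of our analysis is that each
round divides the number of relevant directions by nearly $1/\alpha^2$.

\subsection{Necessity of interaction}

Our second theorem shows that the number of rounds in Corollary~\ref{cor:rate}
has to grow with $K$. Already the case $r=1$ answers the question
of~\cite{ENP22} in the negative.

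\begin{theorem}\label{thm:lower}
Fix $r\ge1$. For all large $d$ there are a domain
$\U_d\subseteq\oo^{\poly(d)}$ and a class $\C_d$ of at most $2^d$ concepts on
$\U_d$, each computed by a circuit of size $\poly(d)$, with the following
properties.
\begin{enumerate}
\item One uniform, transparent, non-interactive $\eps$-LDP protocol
$\alpha$-refutes $\C_d$ for every $\alpha$. It has
$(d/\alpha)^{2^{O(r)}}/\eps^2$ users and runs in time $\poly(d,1/\alpha,1/\eps)$.
\item Every $r$-round $\eps$-LDP protocol with at most $2^{d/3}$ users and a
description of at most $2^{d/3}$ bits has expected loss at least
$\frac12-O(1/d)$ on some realizable distribution.
\end{enumerate}
\end{theorem}

The running time of the learner is not restricted. Some bound on its description
is unavoidable, since by~\cite{ENP22} the class has a non-interactive learner
with $\poly(d)/\eps^2$ users. A learner computed from the code of the refuter, by
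any algorithm and in any amount of time, has a short description and is ruled
out. By Corollary~\ref{cor:rate}, the same class can be learned in polynomial
time with a larger constant number of rounds.

The domain in Theorem~\ref{thm:lower} is chosen at random, and membership in it
may be hard to decide. Under a standard assumption, the separation does not
depend on this feature.

\begin{theorem}\label{thm:crypto}
Assume that factoring Blum integers is hard for circuits of polynomial size, and
fix integers $r,b\ge1$. There are classes $\C_\sigma$ of polynomial-size circuits
on the entire cube $\oo^{\poly(d)}$, indexed by public strings $\sigma$ of length
$\poly(d)$, such that the following hold for large $d$.
\begin{enumerate}
\item A transparent, polynomial-time, non-interactive $\eps$-LDP protocol that is
given $\sigma$ refutes $\C_\sigma$ with accuracy $d^{-b}$, for all but a
negligible fraction of $\sigma$.
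\item No $r$-round $\eps$-LDP protocol of polynomial size that is given $\sigma$
learns $\C_\sigma$ with loss $1/5$ for $99\%$ of the strings $\sigma$.
\end{enumerate}
\end{theorem}

Both separations rest on a randomized encoding that we call a \emph{lock}. A lock
hides its input from one round of private messages, but preserves the correlation
of the input with a fixed direction. Nested locks hide a secret direction for $r$
rounds. The refuter does not need to find this direction, because it only has to
notice that some direction is shared by many examples. The lock uses moment
matching behind a random shift of the cube, a method we take from Dagan and
Feldman~\cite{DF20}. They match one pair of distributions. We match the encodings
of all inputs at once, which is what allows locks to be nested. The use of
zero-knowledge proofs to screen malformed examples in Theorem~\ref{thm:crypto}
follows Bun and Zhandry~\cite{BZ16}.

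\section{Preliminaries}\label{sec:prelims}

\subsection{Norms and Fourier analysis}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix, $\preceq$ for the semidefinite order, and $u\circ x$ for the entrywise
product. A function $g$ on a cube has the expansion $g=\sum_S\hat g(S)\chi_S$,
where $\chi_S(x)=\prod_{i\in S}x_i$. The norms $\|g\|_q$ are taken under the
uniform distribution. We use Parseval's identity and the hypercontractive
inequality~\cite[Chapter~9]{OD14}: if $g$ has degree at most $j$ and $q\ge2$,
then
\begin{equation}\label{eq:hyper}
  \|g\|_q\le(q-1)^{j/2}\|g\|_2 .
\end{equation}

\subsection{Differential privacy}

A \emph{local randomizer} is a randomized map $R$ into a finite set of messages
such that $\Pr[R(z)=o]\le e^\eps\Pr[R(z')=o]$ for all $z,z',o$. When inputs are
encoded as bit strings, we require this for all strings of the given length,
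whether or not they belong to the domain.

In an \emph{$r$-round $\eps$-LDP protocol}, users holding independent samples are
divided into $r$ groups. In round $i$, each user of group $i$ applies a local
randomizer to her sample and publishes the result. The randomizers may depend on
public coins and on earlier rounds. The output is computed from the public coins
and the messages. The case $r=1$ is the non-interactive model, and a protocol
with $r=0$ sees no data. The \emph{size} of a protocol is the total size of the
circuits for its users, its server and its hypothesis. Descriptions refer to any
fixed encoding, such as programs for a universal machine. In running times we
treat spectral decomposition as a polynomial-time primitive.

A \emph{statistical query} asks for the mean of a function $q$ with values in
$[-1,1]$. A user can answer it privately by sending a sign with mean
$\eps q(z)/3$. By Hoeffding's inequality, $M$ queries can be answered in one
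round, all to within $\theta$ except with probability $\beta$, using
$O(M\log(2M/\beta)/(\eps\theta)^2)$ users.

\subsection{PAC learning}

All domains are finite. The smallest loss of any function on $\lambda$ is
\[
  B(\lambda)=\sum_{x\in\U}\min\{\lambda(x,1),\lambda(x,-1)\},
\]
which is a concave function of $\lambda$. A protocol \emph{learns $\C$ with loss
$\alpha$} if, on every realizable $\lambda$, it outputs $h$ with
$L_\lambda(h)\le\alpha$ with probability at least $2/3$. For $0<\alpha\le1/2$, it
\emph{$\alpha$-refutes} $\C$ if it accepts every realizable $\lambda$, and
rejects every $\lambda$ on $\U\times\oo$ with $B(\lambda)\ge\alpha$, in each case
with probability at least $2/3$. These are the realizable tasks of~\cite{ENP22}.

\section{Learning from Refutation: Upper Bound}\label{sec:upper}

Fix a refuter as in Theorem~\ref{thm:upper}, and put $\tau=1/(7\eps\sqrt n)$.

\subsection{Duality}

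Let $R_i^\rho$ be the randomizer of user $i$ under public coins $\rho$, and fix
an arbitrary input $z_0$. Draw $\omega=(\rho,i,o)$ by sampling $\rho$, a uniform
$i\in[n]$, and $o\sim R_i^\rho(z_0)$. For a labeled example $z$, define
\[
  \psi_\omega(z)=\frac1{e^\eps-1}
  \left(\frac{\Pr[R_i^\rho(z)=o]}{\Pr[R_i^\rho(z_0)=o]}-1\right)\in[-1,1].
\]
We regard $\psi(z)$ as a vector in the space of functions of $\omega$, with inner
product $\ip{w}{w'}=\E_\omega[w(\omega)w'(\omega)]$. We write
$\psi(\lambda)=\E_{z\sim\lambda}\psi(z)$.

\begin{lemma}\label{lm:witness}
For every $c\in\C$ there is a function $f(z)=\theta+\ip{w}{\psi(z)}$ with
$|\theta|,\|w\|\le\alpha/\tau$ such that, for all $x\in\U$,
\[
  |f(x,c(x))|\le2\alpha\qquad\text{and}\qquad f(x,-c(x))\ge1 .
\]
In particular, $\tau\le2\alpha$.
\end{lemma}

Functions of this form are the ones that define $\eta(\C,2\alpha)$
in~\cite{ENP22}. What we need in addition is that they can be found in the
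refuter's own features.

\begin{proof}
Let $\lambda$ be labeled by $c$, and let $B(\mu)\ge\alpha$. The transcripts on
$\lambda$ and $\mu$, including the public coins, are at total variation distance
at least $1/3$. By Pinsker's inequality their KL-divergence is at least $2/9$.
Given $\rho$ the messages are independent, and the KL-divergence of each is at
most its $\chi^2$-divergence. Since
$\Pr[R_i^\rho(\mu)=o]\ge e^{-\eps}\Pr[R_i^\rho(z_0)=o]$, we obtain
\[
  \tfrac29\le ne^\eps(e^\eps-1)^2\|\psi(\lambda)-\psi(\mu)\|^2
  \le9n\eps^2\|\psi(\lambda)-\psi(\mu)\|^2 .
\]
Hence $\|\psi(\lambda)-\psi(\mu)\|\ge\tau$.

The vectors $\psi(\lambda)$ and the vectors $\psi(\mu)$ thus form two compact
convex sets at distance at least $\tau$. Choose a unit vector $w_0$ with
$\ip{w_0}{\psi(\mu)-\psi(\lambda)}\ge\tau$ for all such pairs, and let
\[
  g(z)=\ip{w_0}{\psi(z)}-\max_{x}\ip{w_0}{\psi(x,c(x))}.
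\]
Then $g\le0$ on correctly labeled examples, and $\E_\mu g\ge\tau$ whenever
$B(\mu)\ge\alpha$. Let $z^*$ minimize $g$ among correctly labeled examples, and
write $g(z^*)=-s$. For any $x$, take $\mu$ with weight $1-2\alpha$ on $z^*$ and
weight $\alpha$ on each of $(x,1)$ and $(x,-1)$. Then $B(\mu)\ge\alpha$, so
\[
  \alpha\,g(x,-c(x))\ge\tau+(1-2\alpha)s .
\]
The function $f=\alpha g/(\tau+(1-2\alpha)s)$ has the stated properties, because
$\alpha/(1-2\alpha)\le2\alpha$. Finally, $1\le f(x,-c(x))\le2\alpha/\tau$.
\end{proof}

\subsection{The learner}

Set
\[
  m=\lceil\tau^{-2}\rceil,\qquad
  \delta=\alpha\,(\alpha/\tau^2)^{1/(2r+1)},\qquad
  \Lambda=\delta/\alpha^2 .
\]
Since $\tau\le2\alpha$ and $\alpha\le1/4$, we have $\delta\ge\alpha$ and
$\Lambda\ge4$. The value of $\delta$ is chosen so that
\begin{equation}\label{eq:balance}
  \tau^{-2}(\Lambda\delta)^{-r}=\Lambda .
\end{equation}
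The learner draws $\omega_1,\dots,\omega_m$ independently with public coins, and
uses the features
\[
  \phi(z)=\tfrac1{\sqrt2}\bigl(1,\psi_{\omega_1}(z)/\sqrt m,\dots,
  \psi_{\omega_m}(z)/\sqrt m\bigr),\qquad\|\phi(z)\|\le1 .
\]
It maintains a set $A_j$ of undecided points and a subspace $V_{j-1}$, starting
with $A_1$ equal to all points and $V_0=\R^{m+1}$. Let $P_j$ be the orthogonal
projection onto $V_j$. With expectations over $(x,y)\sim\lambda$, put
\[
  \Sigma=\E\bigl[\phi(x,y)\phi(x,y)^\top\bigr],\qquad
  \Sigma_j=\E\bigl[\I[x\in A_j]\,\phi(x,-y)\phi(x,-y)^\top\bigr].
\]
Round $j=1,\dots,r$ proceeds as follows.
\begin{enumerate}
\item Use statistical queries to obtain a symmetric $\widehat\Sigma_j$ with
$\|\widehat\Sigma_j-\Sigma_j\|\le\tau^2$. In the first round, also obtain a
symmetric $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|\le\tau^2$, and set
$S=\widehat\Sigma+2\tau^2I$.
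\item Let $V_j\subseteq V_{j-1}$ be the span of the eigenvectors of
$P_{j-1}S^{-1/2}\widehat\Sigma_jS^{-1/2}P_{j-1}$ with eigenvalue greater than
$\Lambda+1$.
\item Call $(x,y)$ \emph{$j$-unusual} if
$\|P_jS^{-1/2}\phi(x,y)\|^2>\dim(V_j)/\delta$. If $x\in A_j$ and some $(x,y)$ is
$j$-unusual, set $h(x)=-y$, breaking ties arbitrarily. Let $A_{j+1}$ consist of
the other points of $A_j$.
\end{enumerate}
Finally, set $h=1$ on $A_{r+1}$.

\subsection{Upper bound derivation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to estimate each matrix entry to within $\tau^2/(m+1)$. We have
$m=O(n)$ and $1/\eps=7\tau\sqrt n=O(\sqrt n)$, so $\poly(n,r)$ users make all the
estimates accurate with probability $0.9$. For a transparent refuter, $\phi$ can
be sampled and evaluated efficiently, and so membership in $A_j$ and the value of
$h$ can be computed efficiently. It remains to bound the loss.

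Let $\lambda$ be labeled by $c$, and take $f,\theta,w$ from
Lemma~\ref{lm:witness}. Define
\[
  v=\sqrt2\,\bigl(\theta,w(\omega_1)/\sqrt m,\dots,w(\omega_m)/\sqrt m\bigr),
  \qquad \tilde f(z)=\ip{v}{\phi(z)} .
\]
Over the public coins, $\tilde f(z)$ has mean $f(z)$ and variance at most
$\|w\|^2/m\le\alpha^2$. Also $\E\|v\|^2\le4\alpha^2/\tau^2$. By Markov's
inequality, with probability at least $22/25$,
\begin{equation}\label{eq:good}
  \tfrac14\tau^2\|v\|^2+\E_x\sum_{y\in\oo}\bigl(\tilde f(x,y)-f(x,y)\bigr)^2
  \le25\alpha^2 .
\end{equation}
Assume that \eqref{eq:good} holds and that all estimates are accurate. This has
probability greater than $2/3$.

We have $\Sigma+\tau^2I\preceq S\preceq\Sigma+3\tau^2I$. Put
$Q_j=S^{-1/2}\Sigma_jS^{-1/2}$ for $j\le r+1$, and $u=S^{1/2}v$. The estimate
$S^{-1/2}\widehat\Sigma_jS^{-1/2}$ is within $1$ of $Q_j$ in operator norm. By
\eqref{eq:good} and Lemma~\ref{lm:witness},
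\begin{equation}\label{eq:unorm}
  \|u\|^2\le\E_\lambda\tilde f^2+3\tau^2\|v\|^2
  \le(2\alpha+5\alpha)^2+300\alpha^2=349\alpha^2 .
\end{equation}

\emph{Decided points.} A point decided in round $j$ is mislabeled only if its
correct label is $j$-unusual. Since $S^{-1/2}\Sigma S^{-1/2}\preceq I$, we have
$\E_\lambda\|P_jS^{-1/2}\phi\|^2\le\dim V_j$. By Markov's inequality the decided
points contribute at most $r\delta$ to the loss.

\emph{Undecided points.} Let $t_j=\tr(P_{j-1}Q_j)$, so that $t_1\le\tau^{-2}$.
The quadratic form of $Q_j$ is at least $\Lambda$ on unit vectors of $V_j$, which
gives $\dim V_j\le t_j/\Lambda$. No point of $A_{j+1}$ has a $j$-unusual label,
which gives $t_{j+1}\le\dim(V_j)/\delta$. Together with \eqref{eq:balance}, these
inequalities imply $t_{r+1}\le\Lambda$.

Decompose $u$ into the $r+1$ orthogonal pieces $(P_{j-1}-P_j)u$, for $j\le r$,
and $P_ru$. Each piece $u'$ satisfies
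$u'^\top Q_{r+1}u'\le(\Lambda+2)\|u'\|^2$. For the $j$th piece this follows from
$Q_{r+1}\preceq Q_j$ and the definition of $V_j$. For the last piece it follows
from $t_{r+1}\le\Lambda$. By the triangle and Cauchy--Schwarz inequalities and
\eqref{eq:unorm},
\[
  \E\bigl[\I[x\in A_{r+1}]\,\tilde f(x,-c(x))^2\bigr]=u^\top Q_{r+1}u
  \le(r+1)(\Lambda+2)\|u\|^2=O(r\delta).
\]
Since $f(x,-c(x))\ge1$, another use of \eqref{eq:good} gives
\[
  \Pr[x\in A_{r+1}]\le2u^\top Q_{r+1}u+50\alpha^2=O(r\delta).
\]
The total loss is $O(r\delta)$, and $\delta=\alpha(49\alpha\eps^2n)^{1/(2r+1)}$.
\end{proof}

\section{Learning from Refutation: Lower Bound}\label{sec:lower}

In this section $r$ is a constant and $d$ is sufficiently large.

\subsection{Locks}

\begin{lemma}\label{lm:lock}
For every $k$ there are $k'=O(k^4d^{16})$, with $k'\ge k$, and a randomized map
$\Lock\colon\oo^k\to\oo^{k'}$ with the following properties. Independently of its
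input, the map runs in \emph{masked mode} with probability $1/d$ and in
\emph{plain mode} otherwise.
\begin{enumerate}
\item In plain mode, a uniform input gives a uniform output.
\item For all inputs $p,p'$ and all $S\subseteq[k']$,
$\;|\E\chi_S(\Lock(p))-\E\chi_S(\Lock(p'))|\le2^{-d}$.
\item From a rational $W\in\R^k$ with $\|W\|\le1$, one can efficiently compute a
rational $W'\in\R^{k'}$ with $\|W'\|\le1$ such that, whenever $\ip Wp\ge0$,
\[
  \Pr\bigl[\ip{W'}{\Lock(p)}<\tfrac16\ip Wp-d\bigr]\le e^{-\Omega(d^2)} .
\]
\item $\Lock(p)$ can be sampled in time $\poly(k,d)$ to within total variation
distance $2^{-3d}$.
\end{enumerate}
\end{lemma}

Plain mode writes the input faintly into a long string. Masked mode is rare but
much stronger, and a small perturbation of it cancels the low moments of plain
mode. To construct the perturbation we use the following fact, proved in
Appendix~\ref{ap:dual}. Quadratically spaced nodes were used in a similar way by
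\v{S}palek~\cite{Spa08}.

\begin{lemma}\label{lm:dual}
Let $q=d+1$ and $\T=\{i^2/(2q^2):i\in[q]\}$. There are efficiently computable
functions $\pi_1,\dots,\pi_d\colon\T\to\mathbb{Q}$ with $|\pi_j|\le(8q^3)^j$ such
that, for uniform $s\in\T$ and $0\le e\le d$,
\[
  \E[s^e\pi_j(s)]=\I[e=j].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:lock}]
Let $m=(2kd^8+1)^2$, an odd square. The output consists of block $0$, of length
$k^2m$, and blocks $1,\dots,k$, each of length $m$. A set $S$ of coordinates has
\emph{profile} $(e_0,e)$, where $e=(e_1,\dots,e_k)$, if it meets block $i$ in
$e_i$ places. We write $|e|=e_1+\dots+e_k$.

\emph{Plain mode.} The blocks are independent, and block $0$ is uniform. For
block $i\ge1$, draw a uniform string whose majority is $p_i$, and then flip each
bit with probability $1/4$. If $p_i$ is uniform then so is this block, which
proves property~1.

For $1\le j\le m$ let $\beta_j=2^{-j}\widehat{\Maj}(\{1,\dots,j\})$. By symmetry,
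Parseval's identity and $\binom mj\ge(m/j)^j$,
\begin{equation}\label{eq:beta}
  |\beta_j|\le2^{-j}(j/m)^{j/2}.
\end{equation}
Before the flips, block $i$ has density $1+p_i\Maj$ relative to the uniform
distribution. So in plain mode $\chi_S$ has mean $\I[e_0=0]\,F_p(e)$, where
\[
  F_p(e)=\prod_{i:\,e_i>0}p_i\beta_{e_i}.
\]

\emph{Masked mode.} Draw $(s,\zeta)\in\T\times\T^k$ with density
\begin{equation}\label{eq:density}
  1-(d-1)\sum_{1\le|b|\le d}F_p(b)\,\pi_{|b|}(s)
  \prod_{i:\,b_i>0}\pi_{b_i}(\zeta_i)
\end{equation}
relative to the uniform distribution, where $b$ ranges over vectors of $k$
nonnegative integers. Then output independent bits, with mean $s$ in block $0$
and mean $s\zeta_i$ in block $i$.

We check that \eqref{eq:density} is a density. It has mean $1$ because
$\E\pi_j(s)=0$. There are at most $k^j$ vectors $b$ with $|b|=j$. By
\eqref{eq:beta} and Lemma~\ref{lm:dual}, the distance of \eqref{eq:density} from
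$1$ is therefore at most
\[
  d\sum_{j\ge1}\Bigl(64q^6k\sqrt{d/m}\Bigr)^j\le d\sum_{j\ge1}(2d)^{-j}\le1 .
\]

\emph{Property 2.} Given $(s,\zeta)$, the mean of $\chi_S$ in masked mode is
$s^{|S|}\zeta^e$, where $\zeta^e=\prod_i\zeta_i^{e_i}$. Suppose that
$1\le|S|\le d$. For uniform $(s,\zeta)$, Lemma~\ref{lm:dual} shows that
\[
  \E\Bigl[s^{|S|}\zeta^e\,\pi_{|b|}(s)\prod_{i:\,b_i>0}\pi_{b_i}(\zeta_i)\Bigr]
\]
vanishes unless $|b|=e_0+|e|$ and $e_i=b_i$ for all $i$ with $b_i>0$. These
conditions force $e_0=0$ and $e=b$, and in that case the expectation is $1$.
Hence, with $\E_{\mathrm{unif}}$ denoting the mean over uniform $(s,\zeta)$,
\begin{align*}
  \E\chi_S(\Lock(p))
  &=\frac{d-1}d\,\I[e_0=0]F_p(e)
   +\frac1d\Bigl(\E_{\mathrm{unif}}[s^{|S|}\zeta^e]-(d-1)\I[e_0=0]F_p(e)\Bigr)\\
  &=\frac1d\,\E_{\mathrm{unif}}[s^{|S|}\zeta^e],
\end{align*}
which does not depend on $p$. If $|S|>d$, the mean of $\chi_S$ is at most
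$2^{-|S|}$ in absolute value in both modes, by \eqref{eq:beta} and because
$\T\subseteq(0,\frac12]$. Property~2 follows.

\emph{Property 3.} Let $Y_i$ be the sum of block $i$ divided by the square root
of its length. Define $W'$ by $\ip{W'}{x}=\frac12(Y_0+\sum_iW_iY_i)$. This vector
is rational and has norm at most $1$.

Khintchine's inequality gives $\widehat{\Maj}(\{1\})\ge1/\sqrt{2m}$. So in plain
mode $\ip{W'}{x}$ has mean $\frac12\sqrt m\,\beta_1\ip Wp\ge\frac16\ip Wp$. The
$Y_i$ are independent, and each block has density at most $2$, so
$\Pr[|Y_i|>t]\le4e^{-t^2/2}$. By Hoeffding's inequality for sub-Gaussian
variables, a deviation of $d$ from the mean has probability $e^{-\Omega(d^2)}$.

In masked mode, condition on $(s,\zeta)$. The mean of $\ip{W'}{x}$ is
\[
  \frac{s\sqrt m}2\bigl(k+\ip W\zeta\bigr)\ge\frac{k\sqrt m}{8q^2}
  \ge\sqrt k\ge\ip Wp .
\]
The bits are now independent, so Hoeffding's inequality applies again.

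\emph{Property 4.} Plain mode is sampled by drawing uniform blocks, negating
those with the wrong majority, and adding noise. In \eqref{eq:density}, the terms
with $|b|=j$ sum to $\pi_j(s)$ times the coefficient of $t^j$ in
$\prod_{i=1}^k\bigl(1+\sum_{l=1}^dp_i\beta_l\pi_l(\zeta_i)t^l\bigr)$. The
$\beta_l$ have a closed form~\cite[Section~5.3]{OD14}. So the density can be
computed in polynomial time. It is at most $2$, and rejection sampling applies.
\end{proof}

For a \emph{pad} $u\in\oo^{k'}$, write $\Lock_u(p)=u\circ\Lock(p)$. The next
lemma says that a lock with a random pad costs any protocol one round.

\begin{lemma}\label{lm:elim}
Let $\Pi$ be an $i$-round $\eps$-LDP protocol with $n$ users and inputs in
$\oo^{k'}$, where $i\ge1$. There is an $(i-1)$-round $\eps$-LDP protocol $\Pi'$
with at most $n$ users and inputs in $\oo^k$ such that, for every distribution
$P$, the output of $\Pi'$ on $P$ is within total variation distance $2n2^{-d}$ of
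\[
  \bigl(u,\ \text{output of $\Pi$ on }\Lock_u(P)\bigr),\qquad u\text{ uniform}.
\]
\end{lemma}

\begin{proof}
Fix any $p_0\in\oo^k$. The protocol $\Pi'$ draws $u$ with public coins and
simulates the first round of $\Pi$ on samples from $\Lock_u(p_0)$, which needs no
data. In later rounds each user applies $\Lock_u$ and then the randomizer
prescribed by $\Pi$. This composition is again a local randomizer.

Only the first round differs between the two experiments. Fix the public coins of
$\Pi$, a first-round randomizer $R$ and any $x_0$, and put $g_o(x)=\Pr[R(x)=o]$.
Let $\Delta_S=\E\chi_S(\Lock(P))-\E\chi_S(\Lock(p_0))$, so that
$|\Delta_S|\le2^{-d}$. Given $u$, the two probabilities of the message $o$ differ
by $\sum_S\hat g_o(S)\Delta_S\chi_S(u)$. Since $R$ does not depend on $u$,
Parseval's identity and privacy give
\[
  \E_u\Bigl|\sum_S\hat g_o(S)\Delta_S\chi_S(u)\Bigr|
  \le2^{-d}\|g_o\|_2\le2^{-d}e^\eps g_o(x_0).
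\]
Summing over $o$ bounds the expected total variation distance for this user by
$e^\eps2^{-d}/2\le2\cdot2^{-d}$. Given $u$ the messages are independent, so the
distance for the whole round is at most the sum over its users.
\end{proof}

\subsection{Hard distributions}

Let $N_0=d^6$, let $N_i$ be the output length of the lock with input length
$N_{i-1}$, and let $N=N_r=d^{2^{O(r)}}$. A \emph{key} is a tuple
$\kappa=(w,u_1,\dots,u_r)$ with $w\in\oo^{N_0}$ and $u_i\in\oo^{N_i}$. It defines
a distribution $\lambda_\kappa$ on labeled pairs $((x^{+1},x^{-1}),y)$ as
follows. The label $y$ is uniform. The \emph{blank} vector $x^{y}$ is uniform in
$\oo^N$. The \emph{marked} vector is
\[
  x^{-y}=\Lock_{u_r}(\cdots\Lock_{u_1}(w)\cdots).
\]

Start from $W_0=w/d^3$, for which $\ip{W_0}{w}=d^3$. Let
$W_i=u_i\circ W_{i-1}'$, using property~3 of the lock, and put $W_\kappa=W_r$.
Call an example \emph{valid} if
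\begin{equation}\label{eq:valid}
  \ip{W_\kappa}{x^{y}}<d^2\le\ip{W_\kappa}{x^{-y}} .
\end{equation}
We have $6^{-r}d^3-2d\ge d^2$. So property~3, and Hoeffding's inequality for the
blank vector, show that a sample from $\lambda_\kappa$ is valid with probability
$1-e^{-\Omega(d^2)}$. The label of a valid example is easy to compute from the
key. It cannot be predicted after $r$ rounds.

\begin{lemma}\label{lm:ideal}
Let $\kappa$ be uniform, and let $h$ be the output on $\lambda_\kappa$ of an
$r$-round $\eps$-LDP protocol with $n$ users. Then
$\E L_{\lambda_\kappa}(h)\ge\frac12-r/d-2rn2^{-d}$.
\end{lemma}

\begin{proof}
A user can generate her own label and blank vector, so we may assume that users
hold only marked vectors. Apply Lemma~\ref{lm:elim} $r$ times, starting with the
outermost lock. The result is a protocol that sees no data. For every $w$, its
output is within distance $2rn2^{-d}$ of $(u_1,\dots,u_r,h)$. At this cost we may
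therefore assume that $w$ is uniform and independent of $(u_1,\dots,u_r,h)$.

Now draw a test example. With probability at least $1-r/d$, all its locks run in
plain mode. Condition on this event and on $(u_1,\dots,u_r,h)$. By property~1 the
marked vector is uniform. The pair $(x^{+1},x^{-1})$ is then independent of $y$,
and $h$ errs with probability $1/2$.
\end{proof}

\subsection{The refuter}

A refuter must accept every reweighting of the correctly labeled examples. If all
blank vectors were allowed, a reweighting could make them share a direction, just
as the marked vectors do. We therefore keep only $2^d$ random examples for each
key. Put $D_j=(N+1)^{2j}$, which bounds the number of sets $S\subseteq[N]$ with
$|S|\le2j$.

\begin{definition}
A list of vectors in $\oo^N$ is \emph{$j$-spread} if every $g$ of degree at most
$2j$ with $\|g\|_2\le1$ satisfies $|g|>3(2d)^j$ on fewer than $D_j^2$ members of
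the list.
\end{definition}

\begin{lemma}\label{lm:spread}
Let $j\ge1$. A list of $2^d$ uniform vectors, any $D_j^2$ of which are
independent, is $j$-spread with probability at least $1-2^{-D_j^2}$.
\end{lemma}

\begin{proof}
Write $D=D_j$. A polynomial of degree at most $2j$ satisfies
$\|g\|_\infty\le\sqrt D\|g\|_2$. The unit ball of such polynomials has a
$D^{-1/2}$-net of size at most $(3\sqrt D)^D\le2^{D^2}$. If the list is not
$j$-spread, then some $g$ in the net has $|g|>2(2d)^j$ on $D^2$ members. By
\eqref{eq:hyper} with exponent $2d$ and Markov's inequality, each member has this
property with probability at most $2^{-2d}$. A union bound gives failure
probability at most $2^{D^2}(2^d\cdot2^{-2d})^{D^2}\le2^{-D^2}$.
\end{proof}

From now on a point is a triple $x=(a,x^{+1},x^{-1})$, where the \emph{name} $a$
is a string of length $\ell=\poly(d)$. Call a set $\U$ of points
\emph{admissible} if, for each name $a$,
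\begin{itemize}
\item at most $2^d$ points of $\U$ have name $a$, and
\item there is a vector $W$ with $\|W\|\le1$ such that each of these points
satisfies $\ip{W}{x^y}\ge d^2$ for some $y$.
\end{itemize}

\begin{lemma}\label{lm:refuter}
Let $0<\alpha\le1/2$ and $j=\lceil\log_d(1/\alpha)\rceil$. There is a
deterministic non-adaptive statistical query algorithm, depending only on
$d,N,\ell,\alpha$, that behaves as follows.
\begin{enumerate}
\item It rejects if the points in the support of $\lambda$ form an admissible set
and $B(\lambda)\ge\alpha$.
\item It accepts if $B(\lambda)=0$, all positive examples have one name $a$, and,
in case $\alpha\ge2^{-d}$, the vectors $x^y$ of the examples $(x,y)$ in the
support with name $a$ form a $j$-spread list.
\end{enumerate}
Its running time, number of queries and inverse tolerance are at most
$\poly(\ell)\,(d/\alpha)^{2^{O(r)}}$.
\end{lemma}

The algorithm has to estimate quantities that depend on a name or point which it
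discovers only after the queries are answered. This is possible by hashing, as in
private heavy hitter protocols~\cite{BS15}. Appendix~\ref{ap:hash} proves the
version we need.

\begin{lemma}\label{lm:hash}
Let $\xi$ map examples to $\oo^{t}$ and let $g$ map examples to $[-1,1]$. With
$\poly(t,1/\theta)$ non-adaptive queries of tolerance $\theta/4$, and
$\poly(t,1/\theta)$ time for post-processing, one can
(i) produce a list containing every $b$ with $\Pr[\xi=b]\ge\theta$, and
(ii) estimate $\E[g\cdot\I[\xi=b]]$ to within $\theta$ for any $b$ specified
afterwards. The queries are efficiently computable if $\xi$ and $g$ are.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:refuter}]
Let $\theta=D_j^{-3}$ if $\alpha\ge2^{-d}$, and $\theta=\alpha2^{-d}/4$
otherwise. The estimates in Steps 1--3 are made to within $\alpha/50$.
\begin{enumerate}
\item Accept if the estimate of $\Pr[y=1]$ is at most $\alpha/2$.
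\item Form a list containing all names of probability at least $\alpha/4$. Choose
a name $a$ on it for which the estimate of $\Pr[y=1,\ \text{name}\ne a]$ is at
most $\alpha/10$. Reject if there is none.
\item Form a set $H$ of points with name $a$ that contains all such points of
probability at least $\theta$. Reject if the estimate of
$\sum_{x\in H}\min_y\lambda(x,y)$ exceeds $\alpha/10$.
\item Accept if $\alpha<2^{-d}$. Otherwise estimate, to within $1$ in Euclidean
norm, the vector $M$ with entries
\[
  M_S=\E\bigl[\chi_S(x^y)\,\I[x\text{ is light}]\bigr],\qquad|S|\le2j,
\]
where $x$ is \emph{light} if it has name $a$ and is not in $H$. Accept if and
only if the estimate has norm at most $4(2d)^j$.
\end{enumerate}
Each quantity above is determined by $\Pr[y=1]$, by means restricted to the name
$a$, and by the probabilities $\lambda(x,y)$ for $x\in H$. A bound on $|H|$ is
known in advance. So Lemma~\ref{lm:hash}, with $\xi$ equal to the name or the
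point, supplies all estimates from one batch of queries. The stated cost follows
because $d^j\le d/\alpha$, so that $D_j$ and $1/\theta$ are at most
$(d/\alpha)^{2^{O(r)}}$.

By Parseval's identity,
\begin{equation}\label{eq:Mnorm}
  \|M\|=\max\bigl\{\E[g(x^y)\,\I[x\text{ is light}]]:
  \deg g\le2j,\ \|g\|_2\le1\bigr\}.
\end{equation}

\emph{Acceptance.} If Step~1 does not accept, then $\Pr[y=1]\ge0.48\alpha$. The
name of the positive examples is then listed in Step~2, and it is the only name
that passes. Step~3 does not reject, since $B(\lambda)=0$. This finishes the case
$\alpha<2^{-d}$. In the other case, take any $g$ in \eqref{eq:Mnorm}. Fewer than
$D_j^2$ light examples have $|g(x^y)|>3(2d)^j$. Each has probability less than
$D_j^{-3}$, and $|g|\le\sqrt{D_j}$. So $\|M\|\le3(2d)^j+1$, and Step~4 accepts.

\emph{Rejection.} Step~1 does not accept, because
$\Pr[y=1]\ge B(\lambda)\ge\alpha$. Suppose that Step~4 is reached. Names other
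than $a$ contribute at most $0.12\alpha$ to $B(\lambda)$, and so does $H$. The
light points therefore contribute at least $\alpha/2$. If $\alpha<2^{-d}$ this is
impossible, since their total probability is at most $2^d\theta=\alpha/4$.

So $\alpha\ge2^{-d}$ and $j\le d$. Let $W$ be the vector that admissibility gives
for the name $a$, and let $g(v)=\ip Wv^{2j}$. This function is nonnegative, and
$\|g\|_2\le(4j)^j$ by \eqref{eq:hyper}. Every light point in the support has a
label $y$ with $g(x^y)\ge d^{4j}$, and this labeled example has probability at
least $\min_{y'}\lambda(x,y')$. By \eqref{eq:Mnorm} and $\alpha\ge d^{-j}$,
\[
  \|M\|\ge\frac\alpha2\Bigl(\frac{d^4}{4j}\Bigr)^j
  \ge\frac12\Bigl(\frac{d^2}4\Bigr)^j\ge6(2d)^j .
\]
Step~4 rejects.
\end{proof}

\subsection{Lower bound derivation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Independently for each name $a\in\oo^d$, choose a uniform key $\kappa_a$ and a
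\emph{table} of $2^d$ independent samples from $\lambda_{\kappa_a}$. Attach the
name $a$ to each entry. Let $\U_d$ be the set of all points in all tables. Define
$c_a(x)=1$ if $x$ has name $a$ and $\ip{W_{\kappa_a}}{x^{+1}}<d^2$, and
$c_a(x)=-1$ otherwise. Each $c_a$ has a circuit of size $\poly(d)$. Let
$\C_d=\{c_a\}$.

By a union bound and Lemma~\ref{lm:spread}, with probability $1-o(1)$ all
$2^{2d}$ entries are valid, and the blank vectors of every table are $j$-spread
for all $1\le j\le d$. Suppose so. By \eqref{eq:valid}, the set $\U_d$ is
admissible and $c_a$ agrees with the labels in table $a$. Thus, in a distribution
labeled by $c_a$, all positive examples have name $a$, and $x^y$ is the blank
vector in every example with that name. Lemma~\ref{lm:refuter}, with its queries
answered as in Section~\ref{sec:prelims}, proves the first claim.

For the second claim, fix an $r$-round protocol with $n\le2^{d/3}$ users. Let
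$X_a\in[0,1]$ be its expected loss on the uniform distribution over table $a$.
The $n$ samples and one test example come from distinct positions of the table,
except with probability $O(2^{-d/3})$. On average over the table, entries at
distinct positions are independent samples from $\lambda_{\kappa_a}$. So
Lemma~\ref{lm:ideal} gives $\E X_a\ge\frac12-(r+1)/d$.

The $2^d$ variables $X_a$ are independent. By Hoeffding's inequality, their
average is below $\frac12-(r+2)/d$ with probability at most
$\exp(-2^{d+1}/d^2)$. There are fewer than $2^{2^{d/3}+1}$ descriptions of the
allowed length. Hence, with probability $1-o(1)$, every protocol in the statement
has $X_a\ge\frac12-(r+2)/d$ for some $a$. We fix keys and tables for which both
claims hold.
\end{proof}

\subsection{Separation on the entire cube}

We now generate each table from a short secret and let the name be a commitment
to that secret. The following primitives exist under the assumption of
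Theorem~\ref{thm:crypto}, with security against circuits of polynomial size.
\begin{itemize}
\item Pseudorandom functions~\cite{GGM86}.
\item Commitments with a public random string~\cite{Nao91}. They are
computationally hiding. For all but a negligible fraction of public strings, no
commitment can be opened to two different values.
\item Non-interactive zero-knowledge proofs for NP with a public random string
and an efficient prover~\cite{FLS99,GR13}. Honest proofs are accepted. For all
but a negligible fraction of public strings, no false statement of the given
length has an accepted proof. A simulator generates a public string together with
a trapdoor, and then generates each proof from the trapdoor and the statement.
For polynomially many true statements, the simulated string and proofs are
indistinguishable from real ones, even given the witnesses.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
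Let $\sigma$ consist of the two public strings. By property~4 of the lock,
$\lambda_\kappa$ has a polynomial-time sampler with error at most $2^{-2d}$. We
arrange that the blank vector is a fixed block of its coins. A \emph{secret}
consists of a key $\kappa$, the seed of a pseudorandom function $F$, and the seed
of a $D_b^2$-wise independent function $G$. Both functions map $[2^d]$ to coin
strings. Entry $i$ of the table of the secret is the output of the sampler on the
coins $F(i)\oplus G(i)$. Since $b$ is constant, secrets have length $\poly(d)$.

Call a secret \emph{good} if all its entries are valid and its blank vectors are
$b$-spread. For any fixed $F$, the coin strings are uniform and $D_b^2$-wise
independent. So by a union bound and Lemma~\ref{lm:spread}, all but a negligible
fraction of secrets are good.

We read a string of the cube as a pair $(x,\varpi)$. Here $\varpi$ is a purported
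proof of the NP statement that the name of $x$ is a commitment to a secret whose
table contains $(x^{+1},x^{-1})$ in a valid entry. The class $\C_\sigma$ has one
concept for each good secret and each commitment $a$ to it. This concept is $1$
exactly when $\varpi$ is accepted, $x$ has name $a$, and
$\ip{W_\kappa}{x^{+1}}<d^2$.

\emph{Refutation.} Each user keeps her label and checks her proof. If it is
accepted, she replaces $(x,\varpi)$ by $x$. Otherwise she replaces it by
$(a_\bot,\mathbf1,\mathbf1)$, where $a_\bot$ is a reserved name. Then we run the
algorithm of Lemma~\ref{lm:refuter} with $\alpha=d^{-b}$. For all but a
negligible fraction of $\sigma$, the commitments are binding and the proofs are
sound. In that case the points with any one name other than $a_\bot$ are valid
entries of a single table, so the resulting set of points is admissible. Merging
points cannot decrease $B(\lambda)$, and a realizable distribution is mapped to
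one that meets the acceptance conditions. This proves the first claim.

\emph{Learning.} Fix an $r$-round protocol of polynomial size that is $\eps$-LDP
for every $\sigma$. Choose $\sigma$, a secret and a commitment to it at random.
Draw the samples and one test example as uniform entries of the table with honest
proofs. Except with negligible probability the secret is good, and then this
distribution is realizable. If the protocol learned with loss $1/5$ for $99\%$ of
the strings $\sigma$, it would err on the test example with probability at most
\[
  0.99\,\bigl(\tfrac23\cdot\tfrac15+\tfrac13\bigr)+0.01+o(1)<0.48 .
\]

The whole experiment has polynomial size, so each of the following changes
affects this probability negligibly. First, simulate the proofs and their public
string. The opening of the commitment is now unused, so we can replace the name
by a commitment to zeros. The seed of $F$ is now used only to evaluate $F$, so we
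can replace $F$ by a random function. Finally, the sampled positions are distinct
except with negligible probability, so we can replace the entries by independent
samples from $\lambda_\kappa$.

In the last experiment $\sigma$, the trapdoor and the name are independent of
$\kappa$, and can be treated as public coins. Each user holds a sample from
$\lambda_\kappa$, attaches the name and a simulated proof, and applies a local
randomizer. The hypothesis does the same preprocessing, with coins fixed at
random. This is an $r$-round $\eps$-LDP protocol, so by Lemma~\ref{lm:ideal} it
errs with probability at least $\frac12-o(1)$, a contradiction.
\end{proof}

\section{Open problems}

For refuters with rate $\alpha^{-K}$, Corollary~\ref{cor:rate} and
Theorem~\ref{thm:lower} show that a direct reduction needs between
$\Omega(\log K)$ and $\lfloor K/2\rfloor$ rounds. We do not know the right order
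of growth, nor whether $4$ is the exponent at which one round stops being enough.
Theorem~\ref{thm:crypto} gives a refuter for any one inverse polynomial accuracy
fixed in advance, and it would be good to cover all accuracies at once, as
Theorem~\ref{thm:lower} does. Finally, our separations bound the size or the
description of the learner. If neither is bounded, can the factor $\log|\C|$ in
the implication of~\cite{ENP22} be removed at polynomial cost, or are there very
large classes that are easy to refute and hard to learn in one round?

\appendix

\section{Construction of the dual functions}\label{ap:dual}

\begin{proof}[Proof of Lemma~\ref{lm:dual}]
Let $s_i=i^2/(2q^2)$, and let
$p_i(t)=\prod_{l\ne i}\frac{t-s_l}{s_i-s_l}$ be the Lagrange polynomials for
these nodes. Define $\pi_j(s_i)$ to be $q$ times the coefficient of $t^j$ in
$p_i$. For $0\le e\le d$ we have $\sum_is_i^ep_i(t)=t^e$. Comparing coefficients
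gives $\E[s^e\pi_j(s)]=\I[e=j]$.

For the bound, write $p_i(t)=p_i(0)\prod_{l\ne i}(1-t/s_l)$. We have
\[
  |p_i(0)|=\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}
  =\frac{2\,(q!)^2}{(q-i)!\,(q+i)!}\le2,
  \qquad
  \sum_l\frac1{s_l}\le4q^2 .
\]
Therefore $|\pi_j|\le2q(4q^2)^j\le(8q^3)^j$ for $j\ge1$.
\end{proof}

\section{Queries restricted after the fact}\label{ap:hash}

\begin{proof}[Proof of Lemma~\ref{lm:hash}]
Let $\mathbb F$ be a field of odd prime order between $4t/\theta$ and
$10t/\theta$. View $b\in\oo^t$ as the coefficient vector of a polynomial $P_b$
over $\mathbb F$. Distinct strings give polynomials that agree on at most a
$\theta/4$ fraction of $\mathbb F$. For all $s,v\in\mathbb F$, ask the query
$g\cdot\I[P_\xi(s)=v]$. Given $b$, average over $s$ the answers with $v=P_b(s)$.
Examples with $\xi\ne b$ contribute at most $\theta/4$ in absolute value, and so
does the tolerance. This proves (ii).

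For (i), ask the same queries with $g$ replaced by each coordinate of $\xi$. For
each pair $(s,v)$, put the string of signs of the $t$ answers on the list. Suppose
that $\Pr[\xi=b]\ge\theta$. By averaging, there is an $s$ for which
$\Pr[\xi\ne b,\ P_\xi(s)=P_b(s)]\le\theta/4$. For the pair $(s,P_b(s))$, the
$i$th answer multiplied by $b_i$ is at least $\theta/2$. So $b$ is on the list.
\end{proof}

\end{document}
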